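\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{A Memory Threshold for Detecting Changes Whose Random Sign Pattern Depends on the Change Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent observations, the optimal finite-horizon test of Han, Tsung and Xian reduces to a one-dimensional recursion if the post-change densities do not depend on the change time. This article shows that, without this assumption, even rough optimality can require a large memory. We consider $N$ independent normal observations whose mean changes from $0$ to $\pm\mu$. The signs are known, and are drawn independently at random for each change time and each observation. Let $\mu\to0$ and $\mu^{-5}\le N\le\exp(\mu^{-1/4})$, and let the in-control average run length be at least a fixed fraction of $N$. With probability tending to one over the signs, the optimal average delay is $(2+o(1))\mu^{-2}\log N$, and $O(\mu^{-2}\log^2N)$ bits of memory attain it. Every test with at most $\mu^{-2}/\log^4N$ bits has delay at least $(4-o(1))\mu^{-4}\log(N\mu^4)$. This bound is attained with $O(\log^2N)$ bits by an energy detector, which ignores the signs. In the analogous binary model, no test below the same memory bound is asymptotically better than ignoring the data. The lower bounds allow arbitrary randomized, time-dependent updates.
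\end{abstract}

\section{Introduction}

A control chart is usually run by keeping a small summary of the past and updating it with each new observation. The CUSUM test (Page 1954) and the Shiryaev--Roberts test (Shiryaev 1963) keep a single number. For observations that are i.i.d.\ before and after the change, this can already give exact optimality (Moustakides 1986).

Han, Tsung and Xian (2019) constructed optimal tests for $N$ observations whose post-change densities may depend on the change-point $k$. With unit weights their statistic is
\[
Y_n=\sum_{k=1}^n\prod_{j=k}^n\Lambda^{(k)}_j,
\]
where $\Lambda_j^{(k)}$ is the likelihood ratio of the $j$th observation for a change at $k$. Their Theorems 2 and 3 simplify the test under the further assumption $\Lambda^{(k)}_j=\Lambda_j$. For independent observations, it then suffices to update $Y_n=(1+Y_{n-1})\Lambda_n$ and compare it with a non-random limit. Two questions arise. Can the assumption be removed, if we allow any other small summary and ask only for approximate optimality? If not, how much memory is needed, and what can be done with less?

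We first recall what is known. The usual remedy for a non-recursive statistic is to use only a moving window of recent observations (Willsky and Jones 1976). Lai (1998) and Liang, Tartakovsky and Veeravalli (2023) proved that window-limited tests are asymptotically optimal in general models. The latter authors also point out that their CUSUM statistic has no recursion. Clifford \emph{et al}.\ (2011) showed that computing a sliding correlation on worst-case inputs takes memory linear in the window. These facts concern particular statistics, and leave open whether some other statistic detects the change equally well.

Lower bounds against all finite-memory procedures are known for learning and testing from i.i.d.\ high-dimensional samples; see Braverman \emph{et al}.\ (2016), Raz (2017), Dagan and Shamir (2018), Garg \emph{et al}.\ (2021, 2026) and the preprint arXiv:2612.42591. For noisy parities, the optimal inverse-square dependence of the memory on the bias is proved in arXiv:2612.49123. In those problems each sample brings fresh high-dimensional randomness. Here an observation is one number or one bit, and the test knows in advance how every future observation relates to every hypothesis. Forbes and Kelley (2018) show that pseudorandom strings plus noise fool small-memory programs, but they need more independence than a list of $N$ strings can have.

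In this paper we answer both questions for weak changes with random sign patterns. Theorem 1 shows that a test with little memory behaves, on average over the change-point, as if the signs had been averaged out of the model. For normal observations and the range of $N$ given in the abstract, this determines the best delay to first order on both sides of a memory threshold. The threshold is $\mu^{-2}$ up to powers of $\log N$. Below it, raising the memory from $O(\log^2N)$ to $\mu^{-2}/\log^4N$ bits brings no first-order gain. We know of no earlier result of this kind for change detection.

Section 2 describes the model and states the general inequality. Section 3 gives the optimal delays for normal and binary observations. Section 4 compares them and treats partial dependence on the change time. Section 5 contains concluding remarks. All proofs are in the Appendix.

\section{Sequential tests with finite memory}

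We first specify the observations and the performance measure, and then bound what a finite memory can detect. Logarithms are natural, and $\KL$ denotes relative entropy.

Let $f_0,f_+,f_-$ be known densities. A \emph{profile} is a known array of signs $s_{k,j}\in\{-1,+1\}$, $1\le k,j\le N$, with rows $s_k$. The observations $X_1,\dots,X_N$ are independent. Under $\PP_0$ they all have density $f_0$. Under $\PP_k$, $X_j$ has density $f_0$ for $j<k$ and density $f_{s_{k,j}}$ for $j\ge k$.

In a \emph{random profile with $q$ types}, $1\le q\le N$, the entries of $s_1,\dots,s_q$ are independent uniform signs and $s_{k+q}=s_k$. The profile is drawn once, before the test is designed. When $q=1$ we have $\Lambda^{(k)}_j=\Lambda_j$. When $q=N$, every change-point has its own pattern.

Put
\[
g=\frac{f_++f_-}{2},\qquad \xi=\frac{f_+-f_-}{2g},\qquad I_g=\KL(g\,\|\,f_0),
\]
with $\xi=0$ where $g=0$. Thus $f_\pm=g(1\pm\xi)$ and $|\xi|\le1$. We measure the size of $\xi$ by a number $\kappa>0$ such that
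\begin{equation}\label{subg}
\int e^{z\xi}g\le e^{\kappa^2z^2/2}\qquad\text{for all real } z.
\end{equation}
Let $\Q_k$ denote the \emph{averaged model}, in which the density changes from $f_0$ to $g$ at time $k$.

\subsection{Performance measure and memory}

A sequential test is a possibly randomized stopping time $T$ with $1\le T\le N+1$. We use the measure
\begin{equation}\label{measure}
\J(T)=\frac{\sum_{k=1}^N\E_k(T-k)^+}{\E_0T},
\end{equation}
which is $\J_{M_5,N}$ of Han, Tsung and Xian (2019) with $r=0$. Memory is modelled by the time-varying finite-state rules of Cover (1969).

\medskip
\textbf{Definition 1.} \textit{An $S$-bit test has a set of at most $2^S$ states, including an initial state $M_0$ and a different, absorbing alarm state. At time $j$ the state $M_j$ is drawn from a Markov kernel $\Psi_j(\cdot\mid M_{j-1},X_j)$. The stopping time $T$ is the first $j\le N$ at which $M_j$ is the alarm state, and $T=N+1$ if there is none.}
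\medskip

The kernels may depend in any way on $j$, $N$ and the whole profile. So the clock, the signs, tables of dynamic control limits and all computation are free. Only the information kept about past observations is charged.

Fix $\theta\in(0,1)$ and define
\[
D(S)=\inf\{\J(T):\ T \text{ is an $S$-bit test and } \E_0T\ge\theta N\}.
\]
Let $D(\infty)$ be the same infimum over all tests. If the likelihood ratios have no atoms, $D(\infty)$ is the value of the optimal test of Han, Tsung and Xian.

\medskip
\textbf{Remark 1.} Some restriction on precision is necessary, since one real number can encode the whole sample. A recursion in $d$ real statistics, each stored to $b$ bits, is a $(db+1)$-bit test. Stored recent observations are counted in the same way.

\subsection{A bound for all tests with small memory}

The following theorem compares the true model with the averaged model over a block of $K$ consecutive change-points.

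\medskip
\textbf{Theorem 1.} \textit{There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge8$ and $S\ge1$, and let (\ref{subg}) hold with}
\begin{equation}\label{small}
\kappa^2(S+\log N)\log^3N\le c_0 .
\end{equation}
\textit{Then, with probability at least $1-1/N$, a random profile with $q$ types satisfies}
\begin{equation}\label{main}
\frac1K\sum_{k=a+1}^{a+K}\big|\PP_k(T>a+n)-\Q_{a+1}(T>a+n)\big|\le\Delta(n,K)\,\PP_0(T>a)
\end{equation}
\textit{simultaneously for all $S$-bit tests $T$ and all integers $a,n,K$ with $a\ge0$, $a+n\le N$ and $1\le K\le\min\{q,n\}$. Here}
\[
\Delta(n,K)=\frac{C_0}{\log N}+C_0\,\kappa^2(S+\log N)(\log^2N)\frac nK+\sqrt{KI_g}.
\]

The second term depends on $n$ only through $n/K$. It stays small over a long period, provided that the period contains comparably many competing change-points.

\medskip
\textbf{Remark 2.} A common way to bound memory is to split the data into blocks and bound the communication between the blocks (Dagan and Shamir 2018). That reduction loses too much here. In the binary model below, a party holding a long block can detect the change alone. If the blocks are short, one published observation from each block is enough. Our proof therefore works on all time scales at once.

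\section{Optimal delays under a memory constraint}

From now on $\mu\to0$, $\theta$ is fixed, and
\begin{equation}\label{range}
\mu^{-5}\le N\le\exp(\mu^{-1/4}).
\end{equation}
Positive constants $c$ and $C$ depend only on $\theta$. With $C$ sufficiently large, put
\[
S_0=\frac{1}{\mu^2\log^4N},\qquad S_1=\frac{C\log^2N}{\mu^2}.
\]
By (\ref{range}), $\log^2N=o(S_0)$.

In the \emph{normal model}, $f_0$ is the $N(0,1)$ density and $f_\pm$ is the $N(\pm\mu,1)$ density.

\medskip
\textbf{Theorem 2.} \textit{Consider the normal model under (\ref{range}), with a random profile of $q=N$ types. With probability tending to one, the following statements hold uniformly in $S$.}

\textit{(i) If $S_1\le S\le\infty$, then}
\[
D(S)=(2+o(1))\,\frac{\log N}{\mu^2}.
\]

\textit{(ii) If $C\log^2N\le S\le S_0$, then}
\[
D(S)=(4+o(1))\,\frac{\log(N\mu^4)}{\mu^4}.
\]
\textit{The lower bound in (ii) holds for every $S\le S_0$.}
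\medskip

The test attaining (i) is window-limited. The test attaining (ii) accumulates the scores $\log\cosh(\mu X_j)-\mu^2/2\approx\mu^2(X_j^2-1)/2$, so it is an energy detector. The contrast between the orders $\mu^{-2}$ and $\mu^{-4}$ is familiar for known and unknown signals (Tandra and Sahai 2008). Theorem 2 shows that, below $S_0$ bits, knowing the signal is of no first-order use.

\medskip
\textbf{Corollary 1.} \textit{Consider the normal model under (\ref{range}). If $q=1$, then $O(\log^2N)$ bits give a delay of at most $(2+o(1))\mu^{-2}\log N$. If $q=N$, then with probability tending to one $D(\infty)$ satisfies the same bound, but}
\[
\frac{D(S_0)}{D(\infty)}\ge\Big(\frac25-o(1)\Big)\mu^{-2}.
\]

Thus the recursive form obtained by Han, Tsung and Xian does not extend, at finite precision, to general post-change densities that depend on the change time. This remains so if any constant factor may be lost in the delay and any fixed power of $\log N$ bits may be stored.

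In the \emph{binary model}, $X_j\in\{-1,+1\}$, $f_0(x)=1/2$ and $f_\pm(x)=(1\pm\mu x)/2$. Now $g=f_0$, so the averaged model contains no change at all.

\medskip
\textbf{Theorem 3.} \textit{Consider the binary model under (\ref{range}), with a random profile of $q=N$ types. With probability tending to one, the following statements hold uniformly in $S$.}

\textit{(i) If $S\ge S_1$, then $D(S)\le(2+o(1))\mu^{-2}\log N$.}

\textit{(ii) If $1\le S\le S_0$, then $D(S)=(1+o(1))\,\theta N/2$. This value is attained by the test $T\equiv\lceil\theta N\rceil$, which uses no observations.}

\medskip
\textbf{Remark 3.} The measure (\ref{measure}) is at most $\max_k\E_k(T-k\mid T\ge k)$. Hence all the lower bounds also hold under the measures of Pollak (1985) and Lorden (1971). The upper bounds in Theorem 2 are proved conditionally on the pre-change observations, so that theorem holds unchanged under both measures.

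\section{Comparison of the memory regimes}

Table 1 collects the first-order delays. For example, let $N=\mu^{-5}$ in the binary model. Then about $N^{2/5}$ bits give a delay of about $N^{2/5}$, up to logarithmic factors. Reducing that memory by a factor of order $\log^6N$ raises the delay to $\theta N/2$.

\begin{center}
\textbf{Table 1.} First-order value of $D(S)$ for $q=N$ under (\ref{range})\\[4pt]
\begin{tabular}{l|c|c}
\hline\hline
Memory & Normal model & Binary model\\
\hline
$C\log^2N\le S\le S_0$ & $4\mu^{-4}\log(N\mu^4)$ & $\theta N/2$\\
$S\ge S_1$ & $2\mu^{-2}\log N$ & at most $2\mu^{-2}\log N$\\
\hline\hline
\end{tabular}
\end{center}

The number of types $q$ measures how strongly the post-change law depends on the change time. The next theorem covers its intermediate values.

\medskip
\textbf{Theorem 4.} \textit{Consider the binary model under (\ref{range}). Let $1\le q\le N$ and $3\log N\le S\le S_0$. For a random profile with $q$ types, with probability tending to one,}
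\[
c\min\Big\{N,\frac{q}{\mu^2S\log^2N}\Big\}\le D(S)\le C\min\Big\{N,\frac{\log N}{\mu^2}+\frac{q\log^2N}{\mu^2S}\Big\}.
\]

For $q\ge S$ the two sides differ by a factor $O(\log^4N)$. The upper bound comes from examining a few types at a time, in rotation. In this range, therefore, no use of the memory improves on such a search by more than logarithmic factors.

\section{Concluding remarks}

We have shown that dependence of the post-change densities on the change time can rule out every small recursive test, even when the observations are independent and scalar and all densities are known. For random sign profiles under (\ref{range}), the memory needed is $\mu^{-2}$ up to logarithmic factors. Below that level the best delay is, to first order, that of a test which ignores the signs.

Three questions are not settled here. The behaviour of $D(S)$ between $S_0$ and $S_1$ is not determined. The lower bounds hold for almost all profiles, but we give no explicit one. Finally, the proof uses the independence of different rows. It does not cover profiles $s_{k,j}=t_{j-k}$, which depend only on the time since the change.

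\newpage
\noindent\textbf{APPENDIX: PROOFS OF THEOREMS}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\medskip
\textbf{Proof of Theorem 1.} We approximate the likelihood ratio of the memory state, viewed as a function of the sign pattern, using a class of functions that does not depend on the test. We show that no member of the class is large on many rows of the profile. Truncating large values and discarding unlikely states are devices familiar from Raz (2017) and the later work on memory lower bounds.

Put
\[
b=S+6\log N,\qquad\lambda=\kappa\sqrt{2b},\qquad\eta=\frac1{200\log N},\qquad\tau=\frac\eta\lambda .
\]
With $c_0=10^{-9}$, condition (\ref{small}) gives $\tau\ge30\sqrt{\log N}$. Let
\[
\chi(x)=\max\{-\eta,\min\{x,\eta\}\},\qquad\omega(x)=|x-\chi(x)|=(|x|-\eta)^+.
\]
Define $\sigma_k\in\{-1,0,1\}^N$ by $\sigma_{k,j}=s_{k,j}$ for $j\ge k$ and $\sigma_{k,j}=0$ for $j<k$.

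Split each interval $J\subset\{1,\dots,N\}$ with $|J|\ge2$ into its first $\lceil|J|/2\rceil$ points $J'$ and the remaining points $J''$. The depth $\ell(J)=\lceil\log_2|J|\rceil$ falls by at least one at each split. Also $\ell(J)\le2\log N$, so $\eta\,\ell(J)\le1/100$.

Define classes $\C_J$ of functions of $(\sigma_j)_{j\in J}$ recursively. For $J=\{j\}$, the class consists of the functions $\alpha\sigma_j$ with $|\alpha|\le1$. For $|J|\ge2$, it is the convex hull of the functions
\begin{equation}\label{class}
\alpha F'+\beta\,\big(1+\chi(\lambda G)\big)F'',\qquad\alpha^2+\beta^2\le1,\quad F',G\in\C_{J'},\quad F''\in\C_{J''}.
\end{equation}
Each $\C_J$ is bounded, convex and symmetric, and does not depend on the profile. The proof has four steps.

\medskip
\textbf{Step I.} We show that, with probability at least $1-1/N$,
\begin{equation}\label{sparse}
\sum_{k\in\mathcal K}\omega(\lambda F(\sigma_k))\le\frac{18\lambda^2|J|}{\eta}
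\end{equation}
for every interval $J$, every $F\in\C_J$ and every set $\mathcal K$ of at most $q$ consecutive change-points. In this step $\E$ is expectation over the profile.

For each $k$, each $F\in\C_J$ and each real $z$,
\[
\E e^{zF(\sigma_k)}\le\exp\big(z^2(1+\eta)^{2\ell(J)}/2\big)\le e^{z^2}.
\]
This is clear if $|J|=1$. For a function (\ref{class}) it follows by induction, on conditioning on the entries in $J'$ and using $|1+\chi|\le1+\eta$. Convex combinations preserve it. Consequently $\E F(\sigma_k)=0$ and
\begin{equation}\label{tail}
\E\,\omega(\lambda F(\sigma_k))\le\lambda\int_\tau^\infty2e^{-x^2/4}dx\le\frac{\lambda}{N}.
\end{equation}

Fix a set $H$ of $h\ge1$ change-points that are distinct modulo $q$, and fix signs $\gamma_k$, $k\in H$. The vectors $\sigma_k$, $k\in H$, are independent. Put
\[
Z_J=\sup_{F\in\C_J}\Big|\sum_{k\in H}\gamma_kF(\sigma_k)\Big|,\qquad t_\ell=2\sqrt h\,(1+92\eta)^\ell .
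\]
We prove by induction that
\begin{equation}\label{orlicz}
\E\exp\big(Z_J^2/t_{\ell(J)}^2\big)\le2^{|J|}.
\end{equation}
If $|J|=1$, then $Z_J$ is the absolute value of a sum of at most $h$ independent signs, and $\E e^{Z_J^2/(4h)}\le\sqrt2$.

Let $|J|\ge2$ and $t=t_{\ell(J)-1}$. We use the Orlicz norm
\[
\|V\|=\inf\{u>0:\ \E\exp(V^2/u^2)\le2^{|J|}\}.
\]
By (\ref{class}) and the Cauchy--Schwarz inequality, $Z_J\le(Z_{J'}^2+Z_{J''}^2)^{1/2}+\Pi$, where
\[
\Pi=\sup_{G\in\C_{J'},\,F''\in\C_{J''}}\Big|\sum_{k\in H}\gamma_k\,\chi(\lambda G(\sigma_k))\,F''(\sigma_k)\Big|.
\]
The variables $Z_{J'}$ and $Z_{J''}$ involve disjoint columns, so they are independent. The induction hypothesis gives $\|(Z_{J'}^2+Z_{J''}^2)^{1/2}\|\le t$. In particular $\|Z_{J'}\|\le t$ and $\|Z_{J''}\|\le t$. Also $\|1\|\le1\le t$. It remains to show that $\|\Pi\|\le92\eta t$.

We need a standard comparison. Let $\mathcal G$ be a bounded class of functions with $\E F(\sigma_k)=0$ for $F\in\mathcal G$ and $k\in H$. Let $\phi$ be $L$-Lipschitz with $\phi(0)=0$. Then, for any signs $\gamma_k'$,
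\begin{equation}\label{compare}
\Big\|\sup_{\mathcal G}\Big|\sum_{H}\gamma_k'\big[\phi(F(\sigma_k))-\E\phi(F(\sigma_k))\big]\Big|\Big\|
\le8L\,\Big\|\sup_{\mathcal G}\Big|\sum_{H}\gamma_kF(\sigma_k)\Big|\Big\|.
\end{equation}
Indeed, let $\epsilon_k$ be fresh uniform signs. Symmetrization bounds the left side by $2\|\sup|\sum\epsilon_k\phi(F(\sigma_k))|\|$. Contraction bounds this by $4L\|\sup|\sum\epsilon_kF(\sigma_k)|\|$. Removing the random signs from the independent centred terms $\gamma_kF(\sigma_k)$ costs another factor $2$. All three inequalities hold for the expectation of any convex increasing function of the supremum (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12), and hence for $\|\cdot\|$.

Let $\psi(z)=\int_0^z\chi(u/2)\,du$. This function is $\eta$-Lipschitz and equals $z^2/4$ for $|z|\le2\eta$. Define $\rho$ by
\[
\chi(x)y=\psi(x+y)-\psi(x-y)+\rho(x,y).
\]
Then $\rho=0$ on $[-\eta,\eta]^2$. Comparing $(x,y)$ with $(\chi(x),\chi(y))$ gives
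\[
|\rho(x,y)|\le3\eta\,\big(\omega(x)+\omega(y)\big).
\]
Take $x_k=\lambda G(\sigma_k)$ and $y_k=\lambda F''(\sigma_k)$. They are independent and $\E y_k=0$, so $\E\chi(x_k)y_k=0$. We may therefore centre each of the three terms of the decomposition.

Apply (\ref{compare}) to $\psi$ and the classes $\{\lambda(G\pm F'')\}$. Each of the two $\psi$ terms contributes at most $8\eta\cdot2\lambda t$ to $\|\lambda\Pi\|$. By (\ref{tail}) and $h\le N$, the centred $\rho$ term is at most
\[
3\eta\Big(\Big|\sum_H[\omega(x_k)-\E\omega(x_k)]\Big|+\Big|\sum_H[\omega(y_k)-\E\omega(y_k)]\Big|+4\lambda\Big)
\]
in absolute value. By (\ref{compare}) with $\phi=\omega$, its supremum has norm at most $3\eta(8+8+4)\lambda t$. Hence $\|\Pi\|\le(32+60)\eta t$, which proves (\ref{orlicz}).

Since $t_{\ell(J)}\le2e^{0.92}\sqrt h\le6\sqrt h$, Markov's inequality shows that
\[
Z_J\le6\sqrt{h(|J|+6h\log N)}
\]
except with probability $N^{-6h}$. There are at most $N^2$ intervals, and at most $(2N)^h$ choices of $H$ and $(\gamma_k)$. The total exceptional probability is thus at most $N^2\sum_{h\ge1}(2N^{-5})^h\le1/N$. Outside the exceptional event, for all $J$, $H$ and $F\in\C_J$,
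\[
\sum_{k\in H}|F(\sigma_k)|\le6\sqrt{h|J|}+15h\sqrt{\log N}\le6\sqrt{h|J|}+h\tau/2 .
\]
Choosing $H=\{k\in\mathcal K:|F(\sigma_k)|>\tau\}$, we obtain
\[
\sum_{k\in\mathcal K}(|F(\sigma_k)|-\tau)^+\le\sup_{h\ge0}\big(6\sqrt{h|J|}-h\tau/2\big)=\frac{18|J|}\tau .
\]
Multiplication by $\lambda$ gives (\ref{sparse}).

\medskip
\textbf{Step II.} We construct the approximation and show that it lies in a multiple of $\C_J$. Fix a profile satisfying (\ref{sparse}) and an $S$-bit test.

Start the test in a state $u$ just before the interval $J$, and feed it independent observations with densities $g(1+\sigma_j\xi)$, $j\in J$. Let $p^\sigma_J(u,v)$ be the probability that it ends in the state $v$, and write $p_J$ for the case $\sigma=0$. In Steps II and III, $\E$ refers to this run with $\sigma=0$. We write $V$ for its final state and $W$ for its state at the end of $J'$.

If $p_J(u,v)=0$, then $p^\sigma_J(u,v)=0$. For $p_J(u,v)>0$, regard $r_J(u,v)=p^\sigma_J(u,v)/p_J(u,v)$ as a function of $\sigma$. By the Markov property,
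\begin{equation}\label{product}
r_J(u,v)=\E\big[r_{J'}(u,W)\,r_{J''}(W,V)\mid V=v\big].
\end{equation}

We define functions $R_J(u,v)$ and $A_J(u,v)$ of $\sigma$ recursively. For $J=\{j\}$, let
\[
R_J(u,v)=r_J(u,v)-1=\sigma_j\,\E[\xi(X_j)\mid V=v].
\]
For every $J$, let $A_J(u,v)=\chi(R_J(u,v))$ if $p_J(u,v)\ge e^{-b}$, and $A_J(u,v)=0$ otherwise. For $|J|\ge2$, let
\begin{equation}\label{Rdef}
R_J(u,v)=\E\big[R_{J'}(u,W)+\big(1+A_{J'}(u,W)\big)R_{J''}(W,V)\mid V=v\big].
\end{equation}

We claim that, for every $u$ and every distribution $\nu$ on the states with $d=\KL(\nu\,\|\,p_J(u,\cdot))<\infty$,
\begin{equation}\label{member}
\sum_v\nu(v)R_J(u,v)\in\kappa\sqrt{2d}\;\C_J .
\end{equation}
Taking a point mass for $\nu$, we see that (\ref{member}) implies
\begin{equation}\label{likely}
R_J(u,v)\in\lambda\,\C_J\qquad\text{whenever } p_J(u,v)\ge e^{-b}.
\end{equation}

To prove the claim, tilt the law of the run by the density $\nu(V)/p_J(u,V)$. The tilted law has relative entropy $d$ with respect to the original one. If $J=\{j\}$, let $m$ be the tilted mean of $\xi(X_j)$. The variational formula for relative entropy and (\ref{subg}) give $zm\le d+\kappa^2z^2/2$ for all real $z$. Hence $|m|\le\kappa\sqrt{2d}$, as required.

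Let $|J|\ge2$. Under the tilted law, let $\nu'$ be the distribution of $W$, and let $\nu''_w$ be that of $V$ given $W=w$. The chain rule gives
\[
d=d'+\sum_w\nu'(w)d''_w,
\]
where $d'=\KL(\nu'\,\|\,p_{J'}(u,\cdot))$ and $d''_w=\KL(\nu''_w\,\|\,p_{J''}(w,\cdot))$. By (\ref{likely}) for $J'$, we have $A_{J'}(u,w)=\chi(\lambda G_w)$ for some $G_w\in\C_{J'}$; we take $G_w=0$ if $p_{J'}(u,w)<e^{-b}$. By (\ref{Rdef}) and the induction hypothesis, the left side of (\ref{member}) equals
\[
\kappa\sqrt2\,\Big[\sqrt{d'}\,F'+\sum_w\nu'(w)\sqrt{d''_w}\,\big(1+\chi(\lambda G_w)\big)F''_w\Big]
\]
with $F'\in\C_{J'}$ and $F''_w\in\C_{J''}$. Put $\beta_0=\sum_w\nu'(w)\sqrt{d''_w}$. Then $d'+\beta_0^2\le d$. If $d=0$, the bracket vanishes. Otherwise it is $\sqrt d$ times a convex combination of functions (\ref{class}) with $\alpha=\sqrt{d'/d}$ and $\beta=\beta_0/\sqrt d$. This proves (\ref{member}).

\medskip
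\textbf{Step III.} We bound the error of the approximation. Fix a set $\mathcal K$ of $K\le q$ consecutive change-points. For a random function $\Phi$ of $\sigma$, write
\[
|\Phi|_1=\sum_{k\in\mathcal K}\E|\Phi(\sigma_k)|.
\]

By (\ref{Rdef}), $|R_J|\le3^{\ell(J)}\le N^3$. The states $v$ with $p_J(u,v)<e^{-b}$ have total probability at most $2^Se^{-b}\le N^{-6}$. For the other states, (\ref{likely}) and (\ref{sparse}) apply. Therefore, for every $u$,
\begin{equation}\label{clip}
|R_J(u,V)-A_J(u,V)|_1\le\delta|J|,\qquad\text{where }\ \delta=18\lambda^2/\eta+N^{-2}.
\end{equation}

Let $\Theta_J=r_J-1-R_J$ and $\mathcal E_J=\max_u|\Theta_J(u,V)|_1$. Then $\mathcal E_J=0$ if $|J|=1$. For $|J|\ge2$, use one prime for quantities of $J'$ evaluated at $(u,W)$, and two primes for those of $J''$ evaluated at $(W,V)$. Substituting $r'=(1+A')+(R'-A'+\Theta')$, we get
\[
r'r''-1-R'-(1+A')R''=(A'-R')+(1+A')\Theta''+(R'-A'+\Theta')\,r''.
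\]
By (\ref{product}) and (\ref{Rdef}), the conditional expectation of the left side given $V$ is $\Theta_J(u,V)$. Moreover $|A'|\le\eta$, $r''\ge0$ and $\E[r''\mid W]=1$. Together with (\ref{clip}), this gives
\[
\mathcal E_J\le\mathcal E_{J'}+(1+\eta)\mathcal E_{J''}+2\delta|J'|.
\]
By induction,
\[
\mathcal E_J\le2\delta|J|\,\ell(J)(1+\eta)^{\ell(J)}\le5\delta|J|\log N .
\]
Finally, $r_J-1=A_J+(R_J-A_J)+\Theta_J$. Hence, for every $u$,
\begin{equation}\label{tv}
\frac1K\sum_{k\in\mathcal K}\sum_v\big|p_J^{\sigma_k}(u,v)-p_J(u,v)\big|\le\eta+\frac{6\delta|J|\log N}{K}.
\end{equation}

\medskip
\textbf{Step IV.} We deduce (\ref{main}). Take $J=\{a+1,\dots,a+n\}$ and $\mathcal K=\{a+1,\dots,a+K\}$. The state $M_a$ has the same law under $\PP_0$, $\Q_{a+1}$ and $\PP_k$, $k\in\mathcal K$. If it is the alarm state, the event $\{T>a+n\}$ cannot occur.

Otherwise, condition on $M_a=u$. Under $\Q_{a+1}$, the law of $M_{a+n}$ is $p_J(u,\cdot)$. Under $\PP_k$, the observations in $J$ are distributed as in the definition of $p_J^{\sigma_k}$, except that fewer than $K$ of them have density $f_0$ instead of $g$. By Pinsker's inequality, this changes the probability of any event by at most $\sqrt{KI_g}$.

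The right side of (\ref{tv}) is at most the sum of the first two terms of $\Delta(n,K)$, for an absolute constant $C_0$. Averaging over $u$ completes the proof. \hfill$\Box$

\medskip
The upper bounds in Theorems 2 and 3 come from a rounded window-limited test, in the manner of Lai (1998).

\medskip
\textbf{Lemma 1.} \textit{Let $1\le B\le N$ be an integer, and call $i=1,1+B,1+2B,\dots$, $i\le N$, the starting times. Let $z_{i,j}=z_{i,j}(X_j)$, $j\ge i$, be scores with $\E_0e^{z_{i,j}}\le1$. Suppose that, whenever $i$ is the first starting time with $i\ge k$, the scores $z_{i,j}$ are under $\PP_k$ i.i.d.\ copies of a variable $z$ satisfying}
\[
\E z=I\in[1/N,1],\qquad\E z^2\le C_1I,\qquad\E e^{-z/2}\le e^{-I/C_1}.
\]
\textit{Then there is a test with $O\big((1+(BI)^{-1}\log N)\log N\big)$ bits such that $\E_0T\ge\theta N$ and}
\[
\J(T)\le B+\frac{\log(N/B)+O(1)}{I}.
\]
\textit{The implied constants depend only on $C_1$ and $\theta$.}

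\medskip
\textbf{Proof.} Put
\[
h=\log\frac{\lceil N/B\rceil}{1-\theta},\qquad m=\Big\lceil\frac{C_1}{I}\Big(\frac{h+1}2+\log N\Big)\Big\rceil .
\]
At each starting time $i$, open a register with value $0$. Add to it the successive scores $z_{i,j}$, each rounded down to a multiple of $1/m$. Raise the alarm when a register reaches $h$. Close a register after $m$ steps, or earlier if it falls below $-2\log N-1$. At most $\lceil m/B\rceil$ registers are open together, and each has $O(m\log N)$ possible values. This gives the memory bound.

A register never exceeds the exact sum of its scores. By the maximal inequality for nonnegative supermartingales, it reaches $h$ with $\PP_0$-probability at most $e^{-h}$. Hence $\PP_0(T=N+1)\ge\theta$ and $\E_0T\ge\theta N$.

Now fix $k$. If there is no starting time $i\ge k$, then $(T-k)^+\le B$. Otherwise, let $U_t$ be the sum of the first $t$ exact scores from the first such $i$, extending the i.i.d.\ sequence beyond $N$ if necessary. Let $t^*=\min\{t:U_t\ge h+1\}$. Rounding loses at most $1$ in $m$ steps. So $(T-k)^+\le B+t^*$, unless $t^*>m$ or $\min_tU_t<-2\log N$.

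The first exception has probability at most $e^{(h+1)/2-mI/C_1}\le1/N$. The second also has probability at most $1/N$, since $e^{-U_t/2}$ is a supermartingale. Lorden (1970) bounds the mean excess over any positive level by $\E(z^+)^2/\E z\le C_1$. Wald's identity then gives $\E t^*\le(h+1+C_1)/I$.

All these quantities are independent of the observations before $k$. Thus, on $\{T\ge k\}$,
\[
\E_k\big[(T-k)^+\mid X_1,\dots,X_{k-1}\big]\le B+\frac{h+1+C_1}{I}+2 .
\]
The lemma follows because $\sum_{k\le N}\PP_0(T\ge k)\le\E_0T$. \hfill$\Box$

\medskip
\textbf{Proof of Theorem 2.} All $o(\cdot)$ terms below are uniform over tests with $\E_0T\ge\theta N$.

Here $\xi(x)=\tanh(\mu x)$. Since $g$ is symmetric,
\[
\int e^{t\xi}g\le\int\cosh(t\mu x)\,g(x)\,dx=e^{t^2\mu^2/2}\cosh(t\mu^2).
\]
So (\ref{subg}) holds with $\kappa^2=2\mu^2$. Put
\[
\zeta(x)=\log\frac{g(x)}{f_0(x)}=\log\cosh(\mu x)-\frac{\mu^2}2 .
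\]
The expansion $\log\cosh y=y^2/2-y^4/12+O(y^6)$ holds uniformly on the real line. It gives
\begin{equation}\label{energy}
I_g=\frac{\mu^4}4+O(\mu^6),\qquad\int\zeta^2g=O(\mu^4).
\end{equation}
Also $\zeta(x)\le-3\mu^2/8$ for $|x|\le1/2$. Hence
\[
\int e^{-\zeta/2}g=1-\frac12\int(e^{\zeta/2}-1)^2f_0\le1-c\mu^4 .
\]

\textbf{Step I.} We prove the upper bounds. For (i), use Lemma 1 with $B=1$ and $z_{k,j}=\mu s_{k,j}X_j-\mu^2/2$. Then $I=\mu^2/2$, $\E z^2=\mu^2+\mu^4/4$ and $\E e^{-z/2}=e^{-\mu^2/8}$.

For (ii), take $z_{i,j}=\zeta(X_j)$ and $B=\lceil1/I_g\rceil$. Since $\zeta$ is even, its law is the same under $f_+$, $f_-$ and $g$. Lemma 1 gives a test with $O(\log^2N)$ bits and delay at most $(\log(NI_g)+O(1))/I_g$. Now use (\ref{energy}).

\medskip
\textbf{Step II.} We prove the lower bound in (ii). Condition (\ref{small}) holds with $S=S_0$ for small $\mu$. Take a profile for which (\ref{main}) holds, and an $S_0$-bit test $T$. Fix $\varepsilon\in(0,1/2)$ and put
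\[
h=\log(NI_g),\qquad n=\Big\lfloor\frac{(1-2\varepsilon)h}{I_g}\Big\rfloor,\qquad K=\Big\lfloor\frac1{I_g\sqrt{\log N}}\Big\rfloor .
\]
By (\ref{range}), we have $h\to\infty$, $K\to\infty$, $K=o(n)$, $n=o(N)$ and $n/K=O(\log^{3/2}N)$. Therefore $\Delta(n,K)=o(1)$.

We use the change of measure of Lai (1998) in the averaged model. Let $0\le a\le N-n$ and $U=\sum_{j=a+1}^{a+n}\zeta(X_j)$. Under $\Q_{a+1}$, this sum is independent of $\{T>a\}$, and has mean at most $(1-2\varepsilon)h$ and variance $O(h)$. Splitting according to whether $U\le(1-\varepsilon)h$, we get
\[
\Q_{a+1}(a<T\le a+n)\le e^{(1-\varepsilon)h}\PP_0(a<T\le a+n)+o(1)\PP_0(T>a).
\]
Together with (\ref{main}), this gives
\[
\frac1K\sum_{k=a+1}^{a+K}\PP_k(T>a+n)\ge(1-o(1))\PP_0(T>a)-e^{(1-\varepsilon)h}\PP_0(a<T\le a+n).
\]
For each $k$ in this sum, $\E_k(T-k)^+\ge(n-K)\PP_k(T>a+n)$. Each $k$ occurs for at most $K$ values of $a$. Summing over $a$, we obtain
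\[
\sum_{k=1}^N\E_k(T-k)^+\ge(n-K)\big[(1-o(1))(\E_0T-n)-ne^{(1-\varepsilon)h}\big].
\]
Since $ne^{(1-\varepsilon)h}\le Nhe^{-\varepsilon h}=o(N)$, it follows that $\J(T)\ge(1-o(1))n$. Let $\varepsilon\downarrow0$.

\medskip
\textbf{Step III.} We prove the lower bound in (i), with no restriction on memory. Let $L_{k,t}=\prod_{j=k}^t\Lambda^{(k)}_j$ and $n_0=\lceil2\mu^{-2}\log N\rceil$. Put
\[
\Gamma=\sum_{t=1}^N\ \sum_{\substack{k\ne k',\ k,k'\ge1\\ t-n_0<k,k'\le t}}\E_0(L_{k,t}L_{k',t}).
\]
Each term equals $\exp\big(\mu^2\sum_{j=\max\{k,k'\}}^ts_{k,j}s_{k',j}\big)$. Its mean over the profile is at most $\cosh(\mu^2)^{n_0}\le2$. So $\Gamma\le Nn_0^2\log N$ with probability tending to one. In that case $\sqrt\Gamma=o(N)$, by (\ref{range}).

Fix $\varepsilon\in(0,1/2)$ and let $n=\lfloor2(1-2\varepsilon)\mu^{-2}\log N\rfloor$. For $k\le N-n+1$, put
\[
U_k=L_{k,T}\,\mathbf 1\{k\le T<k+n,\ L_{k,T}\le N^{1-\varepsilon}\}.
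\]
Kolmogorov's inequality gives $\PP_k(\max_{k\le t<k+n}L_{k,t}>N^{1-\varepsilon})=o(1)$, and this event is independent of $\{T\ge k\}$. Hence
\[
\PP_k(k\le T<k+n)\le\E_0U_k+o(1)\PP_0(T\ge k).
\]
For nonnegative numbers, $(\sum U_k)^2\le(\max U_k)\sum U_k+\sum_{k\ne k'}U_kU_{k'}$. This implies
\[
\sum_kU_k\le\max_kU_k+\Big(\sum_{k\ne k'}U_kU_{k'}\Big)^{1/2}.
\]
Thus $\E_0\sum_kU_k\le N^{1-\varepsilon}+\sqrt\Gamma=o(N)$. It follows that
\[
\sum_{k=1}^{N-n+1}\PP_k(T\ge k+n)\ge(1-o(1))(\E_0T-n)-o(N)=(1-o(1))\E_0T .
\]
So $\J(T)\ge(1-o(1))n$. Letting $\varepsilon\downarrow0$ completes the proof. \hfill$\Box$

\medskip
\textbf{Proof of Corollary 1.} For $q=1$, use Lemma 1 with $z_{i,j}=\mu s_{1,j}X_j-\mu^2/2$ and $B=\lceil\mu^{-2}\rceil$. For $q=N$, use Theorem 2 and the inequality $\log(N\mu^4)\ge\frac15\log N$, which follows from (\ref{range}). \hfill$\Box$

\medskip
\textbf{Proof of Theorem 3.} For (i), use Lemma 1 with $B=1$ and $z_{k,j}=\log(1+\mu s_{k,j}X_j)$. Here $I=\mu^2/2+O(\mu^4)$, $\E z^2=O(\mu^2)$ and
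\[
\E e^{-z/2}=\frac{\sqrt{1+\mu}+\sqrt{1-\mu}}{2}\le1-\frac{\mu^2}8 .
\]

For (ii), the test $T\equiv\lceil\theta N\rceil$ needs one bit and has $\J(T)=(\lceil\theta N\rceil-1)/2$. For the lower bound, note that $I_g=0$, $\Q_k=\PP_0$, and (\ref{subg}) holds with $\kappa=\mu$. Apply Theorem 1 with $S=S_0$ and $K=\lceil N/\log N\rceil$. Then $\Delta(n,K)=O(1/\log N)$ for all $n\le N$. Since $(T-k)^+=\sum_{t=k}^N\mathbf 1\{T>t\}$,
\begin{align*}
\sum_{k=1}^N\E_k(T-k)^+&\ge\sum_{a=0}^{N-K}\ \sum_{t=a+K}^N\frac1K\sum_{k=a+1}^{a+K}\PP_k(T>t)\\
&\ge\sum_{t=K}^N(t-K+1)\PP_0(T>t)-o(N^2)\\
&=\frac12\E_0[T(T-1)]-o(N^2).
\end{align*}
Jensen's inequality and $\E_0T\ge\theta N$ now give $\J(T)\ge\theta N/2-o(N)$. \hfill$\Box$

\medskip
\textbf{Proof of Theorem 4.} For the lower bound, let $c_1=\min\{\theta/4,1/(16C_0)\}$ and
\[
n=\Big\lfloor c_1\min\Big\{N,\frac q{\mu^2S\log^2N}\Big\}\Big\rfloor,\qquad K=\min\{q,\lfloor n/2\rfloor\}.
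\]
Since $S\le S_0$, we have $n\to\infty$ and $n/K\le\max\{n/q,3\}$. Hence $\Delta(n,K)\le2C_0c_1+o(1)\le1/4$ for small $\mu$. Theorem 1 gives
\begin{align*}
\sum_{k=1}^N\E_k(T-k)^+&\ge\frac n2\sum_{a=0}^{N-n}\Big[\PP_0(T>a+n)-\frac14\PP_0(T>a)\Big]\\
&\ge\frac n2\Big(\frac34\E_0T-n\Big)\ge\frac n4\,\E_0T .
\end{align*}

The upper bound $N$ is trivial. For the other one, put $m=\lceil24\mu^{-2}\log N\rceil$ and $d=\lfloor S/(3\log N)\rfloor\ge1$. Divide time into blocks of length $m$, and divide the $q$ types into $\lceil q/d\rceil$ groups of size at most $d$. Assign the groups to the blocks in rotation.

During a block, keep the sum $\sum_js_{i,j}X_j$ for each type $i$ in its group. At the end of the block, raise the alarm if one of these sums is at least $m\mu/2$. Since $2m+1\le N$ for small $\mu$, this test has at most $N^d+1\le2^S$ states.

By Hoeffding's inequality, each comparison gives a false alarm with probability at most $e^{-m\mu^2/8}\le N^{-3}$. There are at most $N^2$ comparisons, so $\E_0T\ge\theta N$. After a change at $k$, the type of $k$ is examined on a complete post-change block within $(\lceil q/d\rceil+1)m$ steps, unless the sequence ends first. It is missed with probability at most $N^{-3}$, independently of $\{T\ge k\}$. Hence $\J(T)\le(\lceil q/d\rceil+1)m+1$, which gives the stated bound. \hfill$\Box$

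\end{document}
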